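\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem*{rem}{Remark}

\newcommand{\bcite}[1]{[\citet{#1}]}
\newcommand{\hGA}{\mathbf{\Gamma}}
\newcommand{\reach}{\mathfrak{reach}}
\newcommand{\De}{\Delta^{n-1}_e}
\newcommand{\Dd}{\Delta^{n-1}_d}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}

\title{Bounding Open Quantum Dynamics Two Levels at a Time:\\
A Short Proof for the Thermal Toy Model with Equidistant Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why can permutations and thermal relaxation never push a probability vector
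out of a certain majorisation polytope? For $n$ equidistant energy levels,
coupled by ladder operators to a bath of temperature $0<T\le\infty$, such a
bound is due to Schulte-Herbr\"uggen, vom Ende and Dirr. We give a short proof
for all initial states. --- It rests on two observations: (i)~the relaxation
semigroup is an average of products of two-level thermalisations, and
(ii)~each two-level thermalisation sends every vertex of the polytope to a
mixture of two vertices. Neither a tangency criterion nor the structure theory
of the $d$-majorisation polytope is needed. As a supplement we show that, for
the same dissipator and piecewise constant controls, the polytope also
contains the spectrum of every state reachable in the full quantum system.
\end{abstract}

\section{Introduction}

This note concerns the limits of steering an $n$-level quantum system by
coherent controls and a switchable heat bath. The equation of motion is the
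bilinear control system
\begin{equation}\label{eq:full}
\dot\rho(t)=-\mathrm i\Big[H_0+\sum\nolimits_j u_j(t)H_j\,,\,\rho(t)\Big]
-\gamma(t)\,\hGA_d(\rho(t))
\end{equation}
on density matrices, with hermitian $H_j$ and piecewise constant controls
$u_j(t)\in\mathbb R$ and $\gamma(t)\in\{0,1\}$. The thermal dissipator $\hGA_d$
is spelled out in Sec.~\ref{sec:master}. Throughout we take $n\ge2$, a bath
temperature $0<T\le\infty$, and

\medskip\noindent
\textbf{Assumption A}: $H_0=\diag(\epsilon_1,\dots,\epsilon_n)$ with a constant
spacing $\epsilon_{k+1}-\epsilon_k=\delta\ge0$.

\medskip\noindent
The Gibbs vector $d$, i.e.\ the probability vector proportional to
$(e^{-\epsilon_k/T})_{k=1}^n$, thus satisfies
\begin{equation}\label{eq:q}
d_{k+1}=q\,d_k\,,\qquad q:=e^{-\delta/T}\in(0,1]\,.
\end{equation}

\medskip
{\em The Toy Model} --- Keeping only diagonal states, and only permutations
among the unitaries, leads to the toy model $\Lambda_d$ of \citet{CDC19}. Its
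state space is the simplex $\Delta^{n-1}$ of probability vectors in
$\mathbb R^n$, where $\hGA_d$ acts as a matrix $B_0$. Its reachable set
$\reach_{\Lambda_d}(x_0)$ consists of all vectors obtained from $x_0$ by
finitely many permutations $\pi\in\mathcal S_n$ and relaxation steps
$e^{-tB_0}$, $t\ge0$, in any order.

\medskip
{\em Notation} --- Let $x^\downarrow$ be $x$ sorted in descending order. For
$x,y\in\Delta^{n-1}$ one says that $y$ majorises $x$, written $x\prec y$, if
$\sum_{i\le m}x^\downarrow_i\le\sum_{i\le m}y^\downarrow_i$ for all $m$. The
only result we quote for the main proof is the classical theorem of
\citet{Rado52}, see also \bcite{MOA11}:
\begin{equation}\label{eq:rado}
\De(y):=\{x\in\Delta^{n-1}\,|\,x\prec y\}=\conv\{\pi y\,|\,\pi\in\mathcal S_n\}\,.
\end{equation}
For a set $Y$ put $\De(Y):=\bigcup_{y\in Y}\De(y)$. A matrix $A$ is
{\em $d$-stochastic} if it has non-negative entries, unit column sums, and
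$Ad=d$. The $d$-majorisation polytope of $y$ is
$\Dd(y):=\{Ay\,|\,A\text{ is $d$-stochastic}\}$, cf.\ \bcite{Veinott71}.

\section{State-of-the-Art}

The result we reprove is the main one of \citet[Thms.~5 and~6]{SED20}. We
include the existence of the point $z$ in the statement.

\begin{thm}\label{thm:main}
Let \textbf{A} hold, $0<T\le\infty$, and $x_0\in\Delta^{n-1}$. Then
$\Dd(x_0^\downarrow)$ has an extreme point $z$ which majorises all of its
points. This $z$ is unique up to permutation, and
\begin{equation}\label{eq:main}
\reach_{\Lambda_d}(x_0)\subseteq\De\big(\Dd(x_0^\downarrow)\big)
=\De(z)=\conv\{\pi z\,|\,\pi\in\mathcal S_n\}\,.
\end{equation}
\end{thm}

The case $x_0=d$ goes back to \citet[Thm.~3]{CDC19}. The general case is
outlined in \bcite{SED20} and worked out in \bcite{vE20}. There, and in
\bcite{EMDS23}, the polytope $\De(z)$ is shown to be a bound for every
$z\succ x_0$ such that $z/d$ is ordered like $d$. The detailed proofs known to
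us have two parts.
\begin{itemize}
\item[(a)] Invariance of $\De(z)$ under the flow is converted into a tangency
condition at the vertices $\pi z$. This condition is checked for every $\pi$
and every partial sum, by splitting $\pi(\{1,\dots,m\})$ into connected blocks
and estimating the flow through the ends of each block \bcite{CDC19,vE20}.
\item[(b)] The point $z$ is taken from the theory of the $d$-majorisation
polytope, which first describes the polytope by half-spaces and then
determines its extreme points \bcite{ED22}.
\end{itemize}
From (a) we retain only the use of linearity to pass to the vertices. The
tangency condition, the blocks and the partial sums are all replaced by one
inequality between two numbers, Eq.~\eqref{eq:key}. This is the main
simplification. In place of (b) we write $z$ down and verify its properties
directly (Lemma~\ref{lem:z}).

The tools themselves are familiar. Two-level thermalisations are standard in
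quantum thermodynamics, where they also serve to decompose Markovian thermal
processes \bcite{Perry18,LK22}. Mixing a vector with a transposed copy is the
`$T$-transform' of majorisation theory \bcite{MOA11}, and the series
\eqref{eq:series} is the uniformisation of \citet{Jensen53}. The matrix in
Lemma~\ref{lem:z} is a `$\beta$-permutation' of \citet{ALP19}, written as the
north-west corner rule of transportation theory, cf.\ \bcite{EM24}. Finally,
Corollary~\ref{cor:full} adapts an argument of \citet{Clivaz19}.

\section{Relation of the Master Equation to Two-Level Thermalisations}
\label{sec:master}

Let $c_k:=k(n-k)$ and $\sigma:=\sum_{k=1}^{n-1}\sqrt{c_k}\,E_{k,k+1}$, where
$E_{i,j}=e_ie_j^\top$. Under \textbf{A} the dissipator reads
\begin{equation}\label{eq:gksl}
\hGA_d(\rho)=\sum_{l=1,2}\Big(\tfrac12\big(V_l^\dagger V_l\rho
+\rho V_l^\dagger V_l\big)-V_l\rho V_l^\dagger\Big)\,,\qquad
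V_1=\cos\theta\;\sigma\,,\quad V_2=\sin\theta\;\sigma^\dagger\,,
\end{equation}
with $\cos^2\theta=1/(1+q)$.\footnote{This is the angle of
\citet[Prop.~1]{CDC19}, for which $\diag(d)$ is stationary. In the
corresponding formula of \bcite{SED20} the square root has to be inverted.}
On diagonal states, population passes from level $k+1$ to level $k$ at rate
$c_k/(1+q)$, and back at rate $qc_k/(1+q)$. That is,
\begin{equation}\label{eq:B0}
-B_0x=\sum_{k=1}^{n-1}c_k\,\frac{x_{k+1}-q\,x_k}{1+q}\,(e_k-e_{k+1})\,.
\end{equation}
Let $R_k$ be the linear map which thermalises the levels $k$ and $k+1$,
\begin{equation}\label{eq:Rk}
R_k:\quad(x_k,x_{k+1})\mapsto\frac{x_k+x_{k+1}}{1+q}\,(1,q)\,,
\end{equation}
and leaves all other entries alone. The $k$-th summand of \eqref{eq:B0} is
precisely $c_k(R_kx-x)$. With $c:=\sum_kc_k$ and the convex combination
$R:=\sum_k(c_k/c)R_k$ we therefore have $-B_0=c(R-I)$, so
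\begin{equation}\label{eq:series}
e^{-tB_0}=\sum_{j=0}^\infty e^{-ct}\,\frac{(ct)^j}{j!}\;R^j\,.
\end{equation}
For $t\ge0$ the coefficients are non-negative and add up to one. Hence
{\em a closed convex set which is invariant under every $R_k$ is invariant
under $e^{-tB_0}$ for all $t\ge0$.}

\section{Cold States and $d$-Majorisation}

\begin{defi}
A vector $z\in\Delta^{n-1}$ is {\em cold} if $z_{k+1}\le q\,z_k$ for
$k=1,\dots,n-1$.
\end{defi}

Cold vectors are sorted in descending order. By \eqref{eq:q}, a vector $z$ is
cold if and only if $z_k/d_k$ is non-increasing in $k$.

\begin{lem}\label{lem:z}
For every $y\in\Delta^{n-1}$ there is a cold $z\in\Dd(y)$ such that
\begin{equation}\label{eq:top}
\sum\nolimits_{i\in S}w_i\le z_1+\dots+z_{|S|}\qquad
\text{for all }w\in\Dd(y)\text{ and }S\subseteq\{1,\dots,n\}\,.
\end{equation}
\end{lem}

\begin{proof}
Partition $[0,1)$ in two ways into intervals of the form $[\alpha,\beta)$, with
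lengths $|I_k|=|J_k|=d_k$. From left to right, the $I_k$ are placed in their
natural order and the $J_k$ in order of descending $y_k/d_k$. The step function
$f$ with value $y_k/d_k$ on $J_k$ is then non-negative and non-increasing. Put
\[
z_i:=\int_{I_i}f\,.
\]
Then $z=Ay$ for the $d$-stochastic matrix $A_{ij}:=|I_i\cap J_j|/d_j$, so
$z\in\Dd(y)$. As $z_i/d_i$ is the mean of $f$ over $I_i$, it is non-increasing
in $i$, so $z$ is cold.

Now let $w=A'y$ with $A'$ $d$-stochastic, and let $|S|=m<n$ (for $m=n$ both
sides of \eqref{eq:top} equal one). Put $D:=d_1+\dots+d_m$ and $s:=f(D)\ge0$.
We have $w=sd+A'(y-sd)$, where $\sum_{i\in S}d_i\le D$ and
$0\le\sum_{i\in S}A'_{ij}\le1$. Writing $r_+:=\max\{r,0\}$, this gives
\[
\sum_{i\in S}w_i\le sD+\sum_{j=1}^n(y_j-sd_j)_+
=sD+\int_0^1(f-s)_+=\int_0^Df=z_1+\dots+z_m\,.\qedhere
\]
\end{proof}

\section{Reachability Results}

We first treat an arbitrary cold state. This recovers the version of the bound
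in \bcite{vE20,EMDS23}, and for $z=d$ it gives Thms.~3 and~4 of \bcite{SED20}.

\begin{thm}\label{thm:cold}
Let \textbf{A} hold, $0<T\le\infty$, and let $z$ be cold. Then
$\reach_{\Lambda_d}(x_0)\subseteq\De(z)$ for all $x_0\prec z$.
\end{thm}

\begin{proof}
The set $\De(z)$ is closed, convex and permutation invariant. By
\eqref{eq:series}, \eqref{eq:rado} and linearity, it suffices to show
$R_kx\in\De(z)$ for $x=\pi z$.

Let $a$ be the larger and $b$ the smaller of $x_k,x_{k+1}$. These are entries
of $z$ at two different positions, so $b\le qa$ by coldness. Together with
$qb\le a$ this says
\begin{equation}\label{eq:key}
b\le\frac{a+b}{1+q}\le a\,.
\end{equation}
Thus $R_k$ keeps the sum $x_k+x_{k+1}$ and puts the new $k$-th entry between
$x_k$ and $x_{k+1}$. So $R_kx$ lies on the segment from $x$ to the vector
obtained from $x$ by swapping these two entries. Both ends of the segment are
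permutations of $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $z$ from Lemma~\ref{lem:z} with $y=x_0^\downarrow$. By \eqref{eq:top} it
majorises every point of $\Dd(y)$. As $z\in\Dd(y)$, this gives
$\De(\Dd(y))=\De(z)$. In particular $x_0\prec z$, so Theorem~\ref{thm:cold}
and \eqref{eq:rado} yield \eqref{eq:main}.

The point $z$ is extreme because it maximises each of the $n$ linearly
independent functionals $w\mapsto w_1+\dots+w_m$ on $\Dd(y)$. Any other point
of $\Dd(y)$ which majorises the whole polytope both majorises $z$ and is
majorised by $z$, so it is a permutation of $z$.
\end{proof}

\begin{rem}
For the inclusion in \eqref{eq:main} alone, even Lemma~\ref{lem:z} can be
skipped. Let $w$ minimise $\sum_kk\,w_k$ on the non-empty compact set of those
$w\in\Dd(x_0^\downarrow)$ with
$\sum_{i\le m}w_i\ge\sum_{i\le m}(x_0^\downarrow)_i$ for all $m$. If
$w_{k+1}>qw_k$, the $d$-stochastic map $R_k$ would move population from level
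$k+1$ to level $k$, staying in this set and lowering the sum. So $w$ is cold
and majorises $x_0$, and Theorem~\ref{thm:cold} applies.
\end{rem}

\medskip
{\em Back to the Quantum System} --- The proof of Theorem~\ref{thm:main} is
complete, and what follows is a supplement. \citet{SED20} note that matrix
$D$-majorisation does not carry their inclusion over to \eqref{eq:full}.
Coldness does. \citet[Thm.~1]{Clivaz19} show that a geometric spectrum bounds
what repeated unitary contact with a thermal machine can achieve. Their
argument works for every cold spectrum, and we combine it with the usual limit
of repeated interactions, cf.\ \bcite{AP06}.

\begin{cor}\label{cor:full}
Let \textbf{A} hold and $0<T\le\infty$. Let $\rho(t)$ solve \eqref{eq:full} with
the dissipator \eqref{eq:gksl} and piecewise constant controls. Let $x_0$ be
the vector of eigenvalues of the density matrix $\rho(0)$, and $z$ as in
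Theorem~\ref{thm:main}. Then the vector of eigenvalues of $\rho(t)$ lies in
$\De(z)$ for all $t\ge0$.
\end{cor}

\begin{proof}
We take $z$ sorted, hence cold. We use the principle of \citet{Fan49}: for
hermitian $X$, the maximum of $\tr(PX)$ over orthogonal projections $P$ of rank
$m$ is the sum of the $m$ largest eigenvalues of $X$. Let $M$ be the closed set
of density matrices with spectrum in $\De(z)$. By Fan's principle $M$ is
convex, so by \eqref{eq:rado} it is the convex hull of the density matrices
with spectrum $z$. It contains $\rho(0)$.

Put $\tau:=\diag(1,q)/(1+q)$. For a unitary $W$ on
$\mathbb C^n\otimes\mathbb C^2$ let
$\Phi_W(\rho):=\tr_2\big(W(\rho\otimes\tau)W^\dagger\big)$, where $\tr_2$ is the
partial trace over $\mathbb C^2$. If $\rho$ has spectrum $z$, then by coldness
the eigenvalues of $(1+q)\,\rho\otimes\tau$ are ordered as
\[
z_1\ge qz_1\ge z_2\ge qz_2\ge\dots\ge z_n\ge qz_n\,.
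\]
If $P$ has rank $m$, then $W^\dagger(P\otimes I_2)W$ has rank $2m$, so Fan's
principle gives $\tr(P\,\Phi_W(\rho))\le z_1+\dots+z_m$. By linearity
$\Phi_W(M)\subseteq M$.

Consider a time interval on which the total Hamiltonian $H$ and $\gamma$ are
constant, and set
\[
K:=\sigma\otimes E_{2,1}+\sigma^\dagger\otimes E_{1,2}\,,\qquad
W_h:=(e^{-\mathrm ihH}\otimes I_2)\,e^{-\mathrm i\sqrt{\gamma h}\,K}\,.
\]
Since $\tau=\diag(\cos^2\theta,\sin^2\theta)$, we have
$\tr_2[K,\rho\otimes\tau]=0$ and
$\frac12\tr_2[K,[K,\rho\otimes\tau]]=\hGA_d(\rho)$. Taylor expansion thus gives
$\Phi_{W_h}=\mathrm{id}-h(\mathrm i\ad_H+\gamma\hGA_d)+O(h^{3/2})$, where
$\ad_H=[H,\cdot\,]$. Consequently
\[
e^{-t(\mathrm i\ad_H+\gamma\hGA_d)}=\lim_{N\to\infty}\big(\Phi_{W_{t/N}}\big)^N
\]
maps $M$ into itself. Concatenating the time intervals finishes the proof.
\end{proof}

\medskip
{\em Conclusion and Outlook} --- For equidistant levels, any two populations of
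a cold state differ by at least the Boltzmann factor $q$. Wherever a
permutation places them, thermalising the pair can therefore only mix them, and
this is why the toy model stays inside $\De(z)$. For unequal spacings,
\eqref{eq:key} still holds for every neighbouring pair of levels, provided
coldness is defined by the smallest of the ratios $d_{k+1}/d_k$. The point of
Lemma~\ref{lem:z} need not be cold in that stronger sense, however, and this is
where the proof of Theorem~\ref{thm:main} needs Assumption~\textbf{A}.

\end{document}
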